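# Uniform Quasi-Concavity and Second-Order Cones for Random Rows with Positive Densities and Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear probabilistic constraints with a random technology matrix are studied without a parametric model. The rows are only assumed to have positive densities and finite moments of all orders. It is proved that their constraining functions are uniformly quasi-concave near the origin for all positive right-hand sides if and only if, at all probability levels close to 1, the individual constraints are second-order cone constraints generated by one ellipsoid. Otherwise the property can hold only if the ratios of the right-hand sides lie in geometric progressions. For rows symmetric about the origin, the condition means that outside a bounded set the densities are elliptical with a common shape. In general the ellipsoid need not be centered, and every ellipsoid with the origin in its interior arises from a logconcave density. Examples show that finitely many moments do not suffice, that the geometric progressions are true exceptions, and that for a single right-hand side the known criterion for normal rows fails for logconcave rows. The results are applied to portfolio selection.

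## 1 Introduction

A linear program with a random technology matrix leads to the probabilistic constraint

$$\mathbb P(T_ix\le b_i,\ i=1,\dots,r)\ge p, \tag{1.1}$$

where $x\in\mathbb R^n$, the $T_i$ are random row vectors, and $p$ is close to 1. We assume throughout that $n,r\ge2$. For independent rows the left-hand side is the product of the functions

$$h_i(x)=\mathbb P(T_ix\le b_i),\qquad i=1,\dots,r. \tag{1.2}$$

For a normal row and $p\ge1/2$, the inequality $h_i(x)\ge p$ is a second-order cone constraint [7, 13]. This extends to elliptical distributions [5]. Several rows are harder to handle, because multiplication does not preserve quasi-concavity. Prékopa [15] obtained convexity of (1.1), at levels $p\ge1/2$, for independent normal rows with proportional covariance matrices. Later papers give sufficient conditions for convexity at large $p$ for normal, elliptical and certain skewed distributions [1, 6, 9, 19].

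Prékopa, Yoda and Subasi [16] isolated a property of the factors that makes their product quasi-concave.

**Definition 1.1** ([16]). *Quasi-concave functions $h_1,\dots,h_r$ on a convex set $E$ are uniformly quasi-concave if for all $x,y\in E$ either $h_i(x)\le h_i(y)$ for every $i$, or $h_i(x)\ge h_i(y)$ for every $i$.*

We call a vector $b>0$ *admissible* if the functions (1.2) are uniformly quasi-concave on some convex neighborhood of the origin. The neighborhood may depend on $b$. Since $h_i(0)=1$, admissibility concerns only probability levels close to 1.

**Theorem 1.1** ([16]). *Let the rows be normal, with means $\mu_i$ and positive definite covariance matrices $C_i$. Then $b$ is admissible if and only if the $C_i$ are proportional and $\mu_1/b_1=\dots=\mu_r/b_r$.*

In this theorem the second-order cone structure comes from the assumption of normality. Definition 1.1 makes no reference to it. One may therefore hope to use uniform quasi-concavity for other distributions, with common level sets of other shapes. We determine which shapes are possible when all moments are finite and the property does not depend on a special choice of $b$.

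**Definition 1.2.** *A gauge is a continuous, positively homogeneous function $N$ on $\mathbb R^n$ that is positive off the origin. It need not be even or convex. It is ellipsoidal if*

$$N(x)=m^\top x+\sqrt{x^\top Cx},\qquad C-mm^\top\text{ positive definite}. \tag{1.3}$$

The function (1.3) is the support function of an ellipsoid that has center $m$ and contains the origin in its interior.

Our main result, Theorem 3.3, applies to all rows with positive densities and finite moments of all orders. It says that every $b>0$ is admissible if and only if, for one ellipsoidal gauge $N$ and all $p$ close to 1, the individual constraints take the form $q_i(p)N(x)\le b_i$. For three identically distributed rows, admissibility of the single vector $b=(1,2,3)$ is enough. The case $m\ne0$ does occur, and gives skewed logconcave rows with exact second-order cone constraints at high levels.

Three earlier characterizations of ellipsoids are close to ours.

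- If $Tx$ is distributed as $N(x)Y$ for every $x$, then $T$ is an $n$-dimensional version in the sense of Eaton [3]; see also [8]. If the variance is finite, computing it shows that $N$ is a Euclidean norm.
- Boman [2] proved that a bounded convex domain is an ellipsoid if its tangent hyperplanes support the Radon transform of a nonzero compactly supported distribution. We share his starting point, that moments of projections are polynomials.
- Schütt and Werner [17] proved that a convex body homothetic to a sequence of its floating bodies, with parameters tending to zero, is an ellipsoid. See [11] for the relation between floating bodies and quantiles of projections.

The first two results use exact moment identities and so require the whole of every projection. The third concerns a uniform distribution near the boundary of its support. In our problem the support has no boundary, and the distribution is arbitrary on a bounded set that may carry almost all of the probability. We combine all moments into one entire function on $\mathbb C^n$ and show that its zeros form a quadric.

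Section 2 contains the lemmas. Section 3 contains the main theorem, the existence results and the counterexamples. We do not classify the rows for which only exceptional vectors $b$ are admissible. Section 4 treats portfolio selection.

## 2 Preliminary Results

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $\phi,\Phi$ for the standard normal density and distribution function. For a row $T$ with a positive density put

$$F(x)=\mathbb P(Tx>1).$$

This function is continuous, vanishes at the origin, and increases strictly along every ray. With $F_i$ defined in this way from $T_i$, we have $h_i(x)=1-F_i(x/b_i)$.

For two functions on $\mathbb R^n$ write $F\sim H$ if there is a ball $U$ centered at the origin such that

$$F(x)\le F(y)\iff H(x)\le H(y)\qquad(x,y\in U).$$

This is an equivalence relation. Moreover, $F\sim H$ implies $F(\lambda\,\cdot)\sim H(\lambda\,\cdot)$ for $\lambda>0$. Hence

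$$\Gamma(F)=\{\lambda>0: F(\lambda\,\cdot)\sim F\}$$

is a multiplicative group.

**Lemma 2.1.** *If the rows have positive densities and $b$ is admissible, then $F_i\sim F_j\big((b_i/b_j)\,\cdot\big)$ for all $i,j$.*

*Proof.* Take $x,y$ in a ball about the origin on which the functions (1.2) are uniformly quasi-concave, and suppose $h_i(x)\ge h_i(y)$. If $x=0$, then $h_j(x)=1\ge h_j(y)$. If $x\neq0$, then $h_i(tx)>h_i(y)$ for $0<t<1$, so $h_j(tx)\ge h_j(y)$. Letting $t\to1$ gives $h_j(x)\ge h_j(y)$. Interchanging $i$ and $j$ shows that $F_i(\cdot/b_i)\sim F_j(\cdot/b_j)$. Now rescale by $b_i$. □

**Lemma 2.2.** *Let $T$ have a positive density, and let $\Gamma(F)$ be dense in $(0,\infty)$. Then there are a gauge $N$ and a positive, strictly decreasing function $G$ such that*

$$\mathbb P\big(Tx>sN(x)\big)=G(s)\qquad(x\ne0,\ s\ge1). \tag{2.1}$$

*In particular, $F\sim N$.*

*Proof.* Fix $\lambda_0\in\Gamma(F)\cap(0,1)$ and a closed ball $U$ on which $F(\lambda_0\,\cdot)$ and $F$ order points in the same way. Let $x,y\in U$ satisfy $F(x)=F(y)$. Then $F(\lambda_0^kx)=F(\lambda_0^ky)$ for all $k\geq0$.

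Let $\lambda\in\Gamma(F)\cap(0,1)$. For large $k$ the points $\lambda_0^kx,\lambda_0^ky$ lie in a ball belonging to $\lambda$, so $F(\lambda_0^k\lambda x)=F(\lambda_0^k\lambda y)$. Since $\lambda x,\lambda y\in U$, we can remove the factors $\lambda_0$ one at a time and obtain $F(\lambda x)=F(\lambda y)$. By density and continuity this holds for all $\lambda\in(0,1]$.

Choose $0<\varepsilon<\min_{\partial U}F$. Define $N(0)=0$, and for $x\ne0$ define $N(x)>0$ by $F(x/N(x))=\varepsilon$. Since $F$ is continuous and strictly increasing along rays, $N$ is a gauge and $\{N=1\}\subset U$. By the preceding paragraph, $F\big(x/(sN(x))\big)$ does not depend on $x\ne0$ when $s\ge1$. This is (2.1). Finally, $F=G(1/N)$ on $\{0<N\le1\}$, so $F\sim N$. □

The next lemma transfers estimates from real to complex directions. It is the classical maximum principle for the Lie ball. Controlling the growth of an analytic set through a sufficiently large family of lines is also a known idea; see Sibony and Wong [18].

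**Lemma 2.3.** *If $u$ is plurisubharmonic on $\mathbb C^n$, then*

$$u(z)\le\sup\{u(t\theta):\ \theta\in\mathbb S,\ t\in\mathbb C,\ |t|=\sqrt2\,|z|\}. \tag{2.2}$$

*In particular, a homogeneous polynomial $P$ of degree $k$ satisfies*

$$|P(z)|\le(\sqrt2\,|z|)^k\max_{\mathbb S}|P|. \tag{2.3}$$

*Proof.* Choose orthonormal $e,e'\in\mathbb R^n$ whose span contains $\operatorname{Re}z$ and $\operatorname{Im}z$, and put $v=(e-\mathrm ie')/2$. Then $z=w_1v+w_2\bar v$ with $|w_1|^2+|w_2|^2=2|z|^2$. The maximum principle in each variable bounds $u(z)$ by the supremum of $u(\zeta_1v+\zeta_2\bar v)$ over $|\zeta_1|=|\zeta_2|=\sqrt2|z|$.

Every such pair has the form $\zeta_1=te^{\mathrm i\omega}$, $\zeta_2=te^{-\mathrm i\omega}$ with $\omega$ real and $|t|=\sqrt2|z|$. Then $\zeta_1v+\zeta_2\bar v=t(e\cos\omega+e'\sin\omega)$, which proves (2.2). For (2.3) take $u=|P|$. □

We use two removable singularity theorems in $\mathbb C^n$ (see [12]). By *Radó's theorem*, a continuous function that is holomorphic off its own zero set is holomorphic everywhere. By *Riemann's theorem*, a function that is holomorphic off the zero set of a nonzero polynomial, and bounded on bounded sets, extends to an entire function.

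The following lemma is the central step.

**Lemma 2.4.** *Let $N$ be a gauge. Suppose that there are homogeneous polynomials $P_k$ of degree $k=1,2,\dots$ such that the errors*

$$e_k(\theta)=P_k(\theta)-N(\theta)^k-\big(-N(-\theta)\big)^k$$

*satisfy $(\max_{\mathbb S}|e_k|)^{1/k}\to0$. Then $N$ is ellipsoidal.*

*Proof.* Put $M=\max_{\mathbb S}N$ and $\varepsilon_k=\max_{\mathbb S}|e_k|$.

*Step 1: an entire function.* By (2.3), the function

$$\Delta(z)=\exp\Big(-\sum_{k\ge1}\frac{P_k(z)}k\Big)$$

is holomorphic near the origin of $\mathbb C^n$. For $\theta\in\mathbb S$ and small $t\in\mathbb C$,

$$\Delta(t\theta)=\big(1-tN(\theta)\big)\big(1+tN(-\theta)\big)\exp\Big(-\sum_{k\ge1}\frac{e_k(\theta)t^k}k\Big). \tag{2.4}$$

The right-hand side is entire in $t$. On $|t|=\rho$ its modulus is at most

$$B(\rho)=(1+M\rho)^2\exp\Big(\sum_{k\ge1}\varepsilon_k\rho^k/k\Big)<\infty .$$

Let $\Delta=\sum_k\Delta_k$ be the expansion into homogeneous polynomials. Cauchy's inequality gives $|\Delta_k|\le B(\rho)\rho^{-k}$ on $\mathbb S$. By (2.3),

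$$|\Delta_k(z)|\le B(\rho)\big(\sqrt2\,|z|/\rho\big)^k\qquad(z\in\mathbb C^n).$$

As $\rho$ is arbitrary, $\Delta$ is entire, and (2.4) holds for all $t$.

*Step 2: at most two zeros on each complex line through the origin.* The function

$$u(z)=\frac1{2\pi}\int_0^{2\pi}\log|\Delta(e^{\mathrm i\omega}z)|\,d\omega$$

is plurisubharmonic. Let $t_j(z)$ be the zeros of $t\mapsto\Delta(tz)$, counted with multiplicity. Since $\Delta(0)=1$, Jensen's formula gives $u(\rho z)=\sum_j\log^+(\rho/|t_j(z)|)$ for $\rho>0$.

By (2.4), $u(t\theta)\le2\log^+(M|t|)$ for $\theta\in\mathbb S$ and $t\in\mathbb C$. Hence (2.2) yields

$$\sum_j\log^+\frac{\rho}{|t_j(z)|}\le2\log^+\big(\sqrt2M\rho|z|\big)\qquad(z\in\mathbb C^n,\ \rho>0).$$

Letting $\rho\to\infty$ shows that there are at most two zeros. For $z\neq0$, the choice $\rho=1/(\sqrt2M|z|)$ shows that $1/|t_j(z)|\le\sqrt2M|z|$.

*Step 3: symmetric functions of the zeros.* Let $\alpha(z),\beta(z)$ be the reciprocals of the zeros, with the value 0 for each missing zero. Put $\sigma_1=\alpha+\beta$ and $\sigma_2=\alpha\beta$. These functions are homogeneous of degrees 1 and 2. The set $\Omega=\{\sigma_2\ne0\}$ consists of the points with exactly two zeros, and it contains $\mathbb R^n\setminus\{0\}$.

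Let $z_0\in\Omega$, and surround its zeros by small disjoint circles that do not enclose $t=0$. For $z$ near $z_0$ these circles enclose two zeros, by Rouché's theorem. By Step 2 there are no others. So $\Omega$ is open, and near $z_0$

$$\alpha(z)^j+\beta(z)^j=\frac1{2\pi\mathrm i}\oint t^{-j}\,\frac{\partial_t\Delta(tz)}{\Delta(tz)}\,dt,\qquad j=1,2 .$$

Thus $\sigma_1$ and $\sigma_2$ are holomorphic on $\Omega$.

Now let $z_0\notin\Omega$. For every large $\rho$, Rouché's theorem shows that $\Delta(tz)$ has at most one zero in $|t|<\rho$ when $z$ is close enough to $z_0$. For such $z$ we have $|\sigma_2(z)|\le\sqrt2M|z|/\rho$. So $\sigma_2$ is continuous at $z_0$.

By Radó's theorem $\sigma_2$ is entire, and by homogeneity it is a nonzero quadratic form. Since $|\sigma_1(z)|\le2\sqrt2M|z|$, Riemann's theorem extends $\sigma_1|_\Omega$ to an entire function with the same bound. This extension is linear.

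For real $x\neq0$, (2.4) gives $\{\alpha,\beta\}=\{N(x),-N(-x)\}$. Therefore

$$N(x)-N(-x)=2m^\top x,\qquad N(x)N(-x)=x^\top Ax \tag{2.5}$$

for a real vector $m$ and a positive definite matrix $A$. Solving for $N(x)$ gives (1.3) with $C=A+mm^\top$. □

## 3 The Main Result

We need the following theorem from integral geometry [4, Chapter I].

**Theorem 3.1** (Helgason's support theorem). *Let $f$ be continuous on $\mathbb R^n$, with $|z|^kf(z)$ bounded for every $k\geq0$. If $f$ integrates to zero over every hyperplane at distance more than $R$ from the origin, then $f(z)=0$ for $|z|>R$.*

We first consider a single row. Here no density is needed, and a small error in (2.1) is allowed.

**Theorem 3.2.** *Let $T$ be a random row and $N$ a gauge. Let $G$ be positive and nonincreasing on $[1,\infty)$, with $G(s)=O(s^{-k})$ for every $k$. Suppose that for every $L>1$ there is a constant $A_L$ such that*

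$$\big|\mathbb P\big(Tx>sN(x)\big)-G(s)\big|\le A_L\,G(Ls)\qquad(x\ne0,\ s\ge1). \tag{3.1}$$

*Then $N$ is ellipsoidal.*

*Proof.* By (3.1) all moments of $T$ are finite. Put $M=\max_{\mathbb S}N$ and

$$c_k=\int_1^\infty ks^{k-1}G(s)\,ds .$$

For every $R>1$ we have $c_k\ge G(R)(R^k-1)$, so $c_k^{1/k}\to\infty$. For $\theta\in\mathbb S$,

$$\mathbb E(T\theta)_+^k=N(\theta)^k\int_0^\infty ks^{k-1}\,\mathbb P\big(T\theta>sN(\theta)\big)\,ds .$$

Splitting the integral at $s=1$ and using (3.1), we get

$$\big|\mathbb E(T\theta)_+^k-c_kN(\theta)^k\big|\le M^k\big(1+A_LL^{-k}c_k\big).$$

The function $P_k(x)=\mathbb E(Tx)^k/c_k$ is a homogeneous polynomial of degree $k$, and $(T\theta)^k=(T\theta)_+^k+(-1)^k(-T\theta)_+^k$. So the errors of Lemma 2.4 satisfy

$$\max_{\mathbb S}|e_k|\le2M^k\big(c_k^{-1}+A_LL^{-k}\big).$$

Hence $\limsup_k(\max_{\mathbb S}|e_k|)^{1/k}\le M/L$ for every $L$, and Lemma 2.4 applies. □

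We can now prove the main theorem. Independence of the rows plays no role in it.

**Theorem 3.3.** *Let $T_1,\dots,T_r$ have positive densities on $\mathbb R^n$ and finite moments of all orders. The following are equivalent.*

*(a) Every $b>0$ is admissible.*

*(b) For some $i\ne j$, the set of ratios $b_i/b_j$ of admissible vectors is not contained in any geometric progression $\{\beta\lambda^k:k\in\mathbb Z\}$, where $\beta,\lambda>0$.*

*(c) There are an ellipsoidal gauge $N$, a level $p_0\in(0,1)$ and positive functions $q_i$ such that, for all $i$, $x\in\mathbb R^n$, $t\in\mathbb R$ and $p_0\le p<1$,*

$$\mathbb P(T_ix\le t)\ge p\iff q_i(p)N(x)\le t. \tag{3.2}$$

*If at least one row is symmetric about the origin, these conditions are also equivalent to the following.*

*(d) There is a positive definite $C$ such that, outside a bounded set, every row has a density that depends on $z$ only through $z^\top C^{-1}z$.*

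*Proof.* For a gauge $N$ and $x\ne0$, the distribution function of $T_ix/N(x)$ is continuous and strictly increasing. Relation (3.2) says that its inverse does not depend on $x$ on $[p_0,1)$. So (3.2) holds for some $p_0$ and $q_i$ if and only if there are $s_0>0$ and functions $G_i$ with

$$\mathbb P\big(T_ix>sN(x)\big)=G_i(s)\qquad(x\ne0,\ s\ge s_0,\ i=1,\dots,r). \tag{3.3}$$

(c) ⇒ (a). On the convex neighborhood $\{N\le\min_ib_i/s_0\}$ we have $h_i(x)=1-G_i(b_i/N(x))$, where $G_i(\infty)=0$. All the $h_i$ are thus decreasing functions of the same convex function $N$. Hence they are uniformly quasi-concave.

(a) ⇒ (b). This is immediate.

(b) ⇒ (c). Let $\beta,\beta'$ be two of the ratios in (b). By Lemma 2.1, $F_j(\beta\,\cdot)\sim F_i\sim F_j(\beta'\,\cdot)$, so $\beta'/\beta\in\Gamma(F_j)$. A subgroup of $(0,\infty)$ is either cyclic or dense. Hence $\Gamma(F_j)$ is dense.

Lemma 2.2 gives a gauge $N\sim F_j$ for which $T_j$ satisfies (2.1). Since all moments are finite, $G(s)=O(s^{-k})$ for every $k$. Theorem 3.2, with $A_L=0$, shows that $N$ is ellipsoidal.

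Now take any admissible $b$. By Lemma 2.1 and the homogeneity of $N$, we have $F_l\sim F_j((b_l/b_j)\,\cdot)\sim N$ for every $l$. So each $F_l$ is constant on $\{N=1/s\}$ for all large $s$. This is (3.3).

(c) ⇒ (d) when a row is symmetric. Then $N$ is even, so $m=0$. After a linear change of variables we may assume $C=I$. Let $O$ be orthogonal, and let $\nu$ be the difference of the distributions of $T_i$ and $T_iO$. By (3.3), the projection of $\nu$ in every unit direction vanishes outside $[-s_0,s_0]$.

Convolve $\nu$ with a smooth probability density supported in the ball of radius $\varepsilon$. Because all moments are finite, the result satisfies the hypotheses of Theorem 3.1 with $R=s_0+\varepsilon$. Letting $\varepsilon\to0$ shows that $\nu$ vanishes on $\{|z|>s_0\}$. So the distribution of $T_i$ is rotation invariant there.

(d) ⇒ (c). Again let $C=I$. For large $s$, the probability $\mathbb P(T_i\theta>s)$ does not depend on $\theta\in\mathbb S$. This is (3.3) with $N(x)=|x|$. □

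The proof of (b) ⇒ (c) uses only that the functions $h_i$ order points in the same way. The convexity of their level sets near the origin follows from this.

**Corollary 3.4.** *Let $T$ have a positive density and finite moments of all orders. Suppose that $\mathbb P(Tx\le1)$, $\mathbb P(Tx\le2)$ and $\mathbb P(Tx\le3)$ are uniformly quasi-concave near the origin. Then $T$ satisfies (c). If $T$ is also symmetric about the origin, its density is elliptical outside a bounded set.*

*Proof.* For three copies of $T$ the vectors $(1,1,1)$, $(2,1,1)$ and $(3,1,1)$ are admissible. The numbers $1,2,3$ lie in no geometric progression, because $\log3/\log2$ is irrational. □

**Remark.** Suppose $T_i=b_i\mu^\top+\tau_i\xi_i$ with $\tau_i>0$, as in the case of nonzero means in Theorem 1.1. Near the origin, $T_ix\le b_i$ is equivalent to $\xi_iy\le b_i/\tau_i$, where $y=x/(1-\mu^\top x)$. This change of variables preserves segments. So if the $\xi_i$ satisfy the hypotheses of Theorem 3.3, that theorem also decides when a fixed $b$ is admissible for all noise levels $\tau_i$.

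We next show that every ellipsoidal gauge occurs. If $m\ne0$, a row satisfying (3.2) has no center of symmetry. Indeed, the $p$-quantiles of $Tx$ and $-Tx$ differ by $2q(p)m^\top x$, which depends on $p$.

**Theorem 3.5.** *Let $N$ be an ellipsoidal gauge.*

*(i) For every $p_0\in(1/2,1)$, some row with a positive density and finite moments of all orders satisfies (3.2) with this $N$ and this $p_0$.*

*(ii) There are constants $\kappa,s_0>0$ and a row with a positive logconcave density such that*

$$\mathbb P\big(Tx>sN(x)\big)=\kappa\big(1-\Phi(s)\big)\qquad(x\ne0,\ s\ge s_0).$$

*Proof.* (i) We truncate the Lévy measure of a variance gamma process; the one-dimensional formula used below is known from [10]. Put $A=C-mm^\top$. Let $\gamma_\tau$ be the normal distribution with mean $2\tau m$ and covariance matrix $2\tau A$, and set

$$\Pi=\int_0^\infty\gamma_\tau\,e^{-\tau}\,\frac{d\tau}\tau .$$

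Fix $x\ne0$, and write $a=x^\top Ax$ and $l=m^\top x$. We use the identity $\int_0^\infty\tau^{-3/2}e^{-\alpha/\tau-\beta\tau}d\tau=\sqrt{\pi/\alpha}\,e^{-2\sqrt{\alpha\beta}}$. It shows that the image of $\Pi$ under $z\mapsto z^\top x$ has, at $t>0$, the density

$$\frac1t\exp\Big(-t\,\frac{\sqrt{a+l^2}-l}{a}\Big)=\frac1t\,e^{-t/N(x)} .$$

Hence $\Pi\{z:z^\top x>sN(x)\}=E_1(s)$, where $E_1(s)=\int_s^\infty e^{-t}dt/t$.

Let $K$ be the ellipsoid with support function $N$, and put $Z=\Pi(\mathbb R^n\setminus\varepsilon K)$ for $0<\varepsilon<1$. For $\tau\le\varepsilon^2$, Chebyshev's inequality gives $\gamma_\tau(\mathbb R^n\setminus\varepsilon K)=O(\tau/\varepsilon^2)$. Therefore

$$Z\le E_1(\varepsilon^2)+O(1)=2\log(1/\varepsilon)+O(1).$$

Replace $\Pi$ on $\varepsilon K$ by the uniform probability measure and divide the result by $Z+1$. This distribution has a positive density and satisfies (3.3) with $s_0=\varepsilon$ and $G=E_1/(Z+1)$. In particular all its moments are finite. Since $E_1(\varepsilon)=\log(1/\varepsilon)+O(1)$, we have $G(\varepsilon)\ge1-p_0$ for small $\varepsilon$.

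(ii) By a linear change of variables let $C=I$, so that $|m|<1$. It suffices to treat odd $n=2\ell+1$. For even $n$ we take a marginal of the $(n+1)$-dimensional example belonging to $(m,0)$, which is logconcave by [14].

The construction superposes kernels of the wave equation. Let $g$ be smooth, equal to 0 on $(0,1]$ and equal to $\phi$ on $[2,\infty)$. For small $|v|$ put

$$J(z,v)=\int_0^\infty\mathbf 1\{|z-sm|^2<s^2+v\}\,2s\,g(s)\,ds,\qquad f(z)=\pi^{-\ell}\,\partial_v^{\ell+1}J(z,0).$$

Near $(0,0)$ the function $J$ is constant. For $|z|^2>v$ it equals $\int_{\rho}^\infty2sg(s)\,ds$, where $\rho=\rho(z,v)$ is the positive root of $|z-sm|^2=s^2+v$. So $J$ is smooth, and it decreases rapidly in $z$ together with its derivatives in $v$.

For $\theta\in\mathbb S$ and $t\ge1$, the integral of $J(\cdot,v)$ over the hyperplane $z^\top\theta=t$ is

$$\frac{\pi^\ell}{\ell!}\int_0^\infty\big(s^2+v-(t-s\,m^\top\theta)^2\big)_+^\ell\,2s\,g(s)\,ds .$$

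Its $\ell$-th derivative in $v$ is $\pi^\ell\int_{s(v)}^\infty2sg(s)\,ds$, where $s(v)$ is the positive root of the bracket. We have $s(0)=t/N(\theta)$ and $s'(0)=-1/(2s(0)N(\theta))$. One more derivative gives

$$\int_{z^\top\theta=t}f=\frac1{N(\theta)}\,g\Big(\frac t{N(\theta)}\Big). \tag{3.4}$$

For large $|z|$ we have $J=2\phi(\rho)$. The function $\partial_v^j(\rho^2)(z,0)$ is homogeneous of degree $2-2j$, and it is negative for $j=1$. With $\rho_0=\rho(\cdot,0)$ it follows that, for large $|z|$,

$$f=e^{-\rho_0^2/2}\,(A_0+\dots+A_\ell),$$

where $A_j$ is smooth off the origin and homogeneous of degree $-2j$, and $A_0>0$. So $W=\log(A_0+\dots+A_\ell)$ is defined for large $|z|$, and its derivatives of order $j=0,1,2$ are $O(|z|^{-j})$.

The function $\rho_0$ is the Minkowski functional of the unit ball centered at $m$. Hence $\rho_0^2$ is continuously differentiable, and off the origin its Hessian is bounded below by a positive multiple of $I$. Let $\chi$ be smooth, equal to 0 for $|z|\le1$ and equal to 1 for $|z|\ge2$. The Hessian of $\chi(z/R)W(z)$ is $O(R^{-2})$, uniformly in $z$. For large $R$, therefore,

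$$\exp\big(-\rho_0(z)^2/2+\chi(z/R)W(z)\big)$$

is positive and logconcave, and it equals $f$ for $|z|\ge2R$. Multiply it by the constant $\kappa$ that makes it a probability density, and integrate (3.4) in $t$. □

The rest of this section shows that the hypotheses of Theorem 3.3 cannot simply be dropped. For bounded rows every $b$ is admissible, since $h_i=1$ near the origin. The next example shows that no finite number of moments is enough.

**Example 3.1.** Let $k\ge2$ be an integer and $T=RV$. Here $V$ is uniform on $[-1,1]^n$, and $R$ is independent of $V$ with $\mathbb P(R>s)=s^{-2k}$ for $s\ge1$. Then $T$ has a positive density and finite moments of all orders below $2k$. For $\|x\|_1\le b$,

$$\mathbb P(Tx>b)=\tfrac12\,b^{-2k}N(x)^{2k},\qquad N(x)=\big(\mathbb E(Vx)^{2k}\big)^{1/(2k)} .$$

As $N$ is a norm, every positive right-hand side is admissible for copies of $T$. If $N$ were ellipsoidal, the symmetries of the cube would make it a multiple of $|x|$. But

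$$(2k+1)\,\mathbb E(V_1+tV_2)^{2k}=1+\tfrac13k(2k+1)t^2+O(t^4),$$

which differs from $(1+t^2)^k$. So (a) holds and (c) fails.

Geometric progressions are true exceptions.

**Example 3.2.** Let $n=3$ and $\lambda>1$. Choose a closed interval $D\subset(1,\lambda)$ and a smooth function $\eta$, supported in the interior of $D$ and equal to 1 on a subinterval. Choose an even, continuously differentiable probability density $g$ such that $g'<0$ on $(0,\infty)$ and

$$g(t)=a_jt^{-2}\quad(t\in\lambda^jD),\qquad a_j=a_0/j!,\quad j=0,1,\dots,$$

for some $a_0>0$. Put $H(t)=\sum_{j\ge0}a_j\lambda^{-j}\eta(\lambda^{-j}t)$ and

$$f(z)=-\frac{g'(|z|)}{2\pi|z|}+\delta\,\frac{\partial}{\partial z_1}\frac{H'(|z|)}{2\pi|z|}.$$

The second term vanishes off the shells $|z|\in\lambda^jD$. On the $j$-th shell it is $O(\delta a_j\lambda^{-4j})$, while the first term equals $a_j/(\pi|z|^4)$. For small $\delta>0$, therefore, $f$ is a positive density with finite moments of all orders. The divergence theorem and polar coordinates in planes give

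$$\mathbb P(T\theta>t)=\int_t^\infty g(s)\,ds+\delta\,\theta_1H(t)\qquad(\theta\in\mathbb S,\ t>0).$$

Define $R(0)=0$ and

$$R(x)=|x|+\delta\,\frac{x_1}{|x|}\sum_{j\in\mathbb Z}\lambda^{-j}\eta\Big(\frac{\lambda^{-j}}{|x|}\Big).$$

Then $R(\lambda x)=\lambda R(x)$. For small $\delta$, the function $R$ increases along rays and $R^2$ is convex. By scaling, it suffices to check the relevant derivatives on $1\le|x|\le\lambda$.

The function $F_0(\rho)=\int_{1/\rho}^\infty g$ is affine with slope $a_j$ on the interval where $1/\rho\in\lambda^jD$. Along each ray, $R$ maps this interval onto itself. Hence $F(x)=F_0(R(x))$ for $0<|x|\le1$. So for copies of $T$, every $b$ whose entries are integer powers of $\lambda$ is admissible.

However, if $1/c$ is interior to the interval where $\eta=1$ and $\delta$ is small, the surfaces $|x|=\lambda^{-j}(c-\delta x_1/|x|)$ are level sets of $F$ for all $j\geq0$. They violate (2.5), because $1/(c^2-\delta^2\theta_1^2)$ is not the restriction of a quadratic form to $\mathbb S$. So (c) fails.

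Finally, for a single right-hand side neither condition of Theorem 1.1 remains necessary for logconcave rows.

**Theorem 3.6.** *For all $n,r$ there is $\delta>0$ with the following property. Given vectors $\mu_i$ and symmetric matrices $C_i$ with $|\mu_i|+\|C_i-I\|<\delta$, there are rows with positive logconcave densities, means $\mu_i$ and covariance matrices $C_i$, such that the functions $\mathbb P(T_ix\le1)$ are uniformly quasi-concave on all of $\mathbb R^n$.*

*Proof.* Choose linearly independent $\omega_1,\dots,\omega_r\in C_c^\infty(1,2)$ with $\int\omega_i=\int s^2\omega_i=0$. For small $\tau>0$, the functions $w_i=\phi+\tau\omega_i$ are positive and linearly independent on $(1,2)$. So there are $\chi_j\in C_c^\infty(1,2)$ such that $2\int\chi_jw_i$ is 1 for $i=j$ and 0 otherwise. For $s>0$ put

$$c_s=\sum_j\chi_j(s)\mu_j,\qquad B_s=s^2I-c_sc_s^\top+\sum_j\chi_j(s)\big(C_j+\mu_j\mu_j^\top-I\big),$$

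$$Q(x,s)=c_s^\top x+\sqrt{x^\top B_sx}.$$

We have $Q(x,s)=s|x|$ for $s\notin(1,2)$. For small $\delta$, the matrix $B_s$ is positive definite and $\partial_sQ\ge|x|/2$.

For $\theta\in\mathbb S$, add the images of the measure $w_i(s)\,ds$ on $(0,\infty)$ under $s\mapsto Q(\theta,s)$ and $s\mapsto-Q(-\theta,s)$. The sum has a smooth probability density $g_{i,\theta}$, which equals $\phi$ outside $[-2,2]$. Its characteristic function is $t\mapsto\psi_i(t\theta)$, where

$$\psi_i(\xi)=2\int_0^\infty e^{\mathrm ic_s^\top\xi}\cos\sqrt{\xi^\top B_s\xi}\;w_i(s)\,ds .$$

The difference $d_i(\xi)=\psi_i(\xi)-e^{-\xi^\top\xi/2}$ is an integral over $1\le s\le2$ only. It is therefore entire, of exponential type bounded independently of small $\tau$ and $\delta$. For real $\xi$, integration by parts in one variable gives

$$|d_i(\xi)|\le\mathrm{const}\cdot(1+|\xi|)^{-n-3}\sup_{\theta\in\mathbb S}\|g_{i,\theta}-\phi\|_{C^{n+3}} .$$

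We can make the supremum arbitrarily small by choosing first $\tau$ and then $\delta$.

By the Paley–Wiener theorem, the inverse Fourier transform of $d_i$ is supported in a fixed ball. It is real because $d_i(-\xi)=\overline{d_i(\xi)}$, and it is small in $C^2$ by the last estimate. Adding it to the standard normal density gives a positive logconcave density with characteristic function $\psi_i$.

Let $T_i$ have this density. Its mean is $2\int c_sw_i\,ds=\mu_i$. Its second moment matrix is $2\int(B_s+c_sc_s^\top)w_i\,ds=C_i+\mu_i\mu_i^\top$. Define $s(x)$ by $Q(x,s(x))=1$, with $s(0)=\infty$. Then

$$\mathbb P(T_ix\le1)=1-\int_{s(x)}^\infty w_i(s)\,ds .$$

These are increasing functions of the same function $s(x)$. Its upper level sets $\{x:Q(x,s)\le1\}$ are convex. □

## 4 Application in Portfolio Optimization

Let $T$ be the vector of losses of $n$ assets. The Value at Risk $V_p(x)$ of a portfolio $x$ is the $p$-quantile of $Tx$. With short sales allowed and a linear normalization $a\ne0$, Kataoka's problem [7] is

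$$\text{minimize }V_p(x)\quad\text{subject to }a^\top x=1. \tag{4.1}$$

For centered elliptical losses the optimal portfolio is the same at all levels $p>1/2$. The next theorem determines when this happens at all high levels.

**Theorem 4.1.** *Let $T$ have a positive density and finite moments of all orders, and let $V_p$ be convex for all $p$ close to 1. The following are equivalent.*

*(i) There is $p_0<1$ such that, for every $a\ne0$, one portfolio solves (4.1) for all $p\in[p_0,1)$.*

*(ii) For all $p$ close to 1 we have $V_p=q(p)N$, where $q(p)>0$ and $N$ is a fixed ellipsoidal gauge.*

*Proof.* Clearly (ii) implies (i). Assume (i), and increase $p_0$ so that $V_p$ is a convex gauge for $p\ge p_0$. Let $x_a$ be the common solution. The support function

$$v_p(a)=\max\{a^\top x:V_p(x)\le1\}$$

equals $1/V_p(x_a)$, and the maximum is attained at $v_p(a)x_a$. Hence $\nabla\log v_p(a)=x_a$ wherever $v_p$ is differentiable.

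The locally Lipschitz function $\log v_p-\log v_{p_0}$ thus has zero gradient almost everywhere on the connected set $\mathbb R^n\setminus\{0\}$, so it is constant. By convexity, $V_p=q(p)V_{p_0}$. This is (2.1) with $N=V_{p_0}$, and Theorem 3.2 applies. □

The skewed rows of Theorem 3.5 can replace the normal rows in the multiperiod model of [16]. Let the loss in period $k=1,\dots,r$ be $\mu_k^\top+T_k$. Suppose that the $T_k$ are independent and satisfy (3.2), and that each tail function $G_k$ is convex on $[q_k(p_0),\infty)$. This holds for both families in Theorem 3.5. For $p_0\le p<1$ the set

$$U=\Big\{u:\ u_k\ge q_k(p_0)\text{ for all }k,\ \ \prod_k\big(1-G_k(u_k)\big)\ge p\Big\}$$

is convex. The losses stay within the limits $b_1,\dots,b_r$ with probability at least $p$ if and only if

$$\mu_k^\top x+N(x)u_k\le b_k,\quad k=1,\dots,r,\qquad\text{for some }u\in U. \tag{4.2}$$

As in the normal case [15], these $x$ form a convex set. Indeed, let $x\neq x'$ satisfy (4.2) with $u,u'$, and let $0<t<1$. Then $tx+(1-t)x'$ satisfies (4.2) with the average of $u$ and $u'$ whose weights are proportional to $tN(x)$ and $(1-t)N(x')$.

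Under the trend assumptions $\mu_k=\alpha^{k-1}\mu$ and $b_k=\alpha^{k-1}b_1$ of [16], with $\alpha>0$, condition (4.2) reduces to

$$\mu^\top x+c\,\big(m^\top x+\sqrt{x^\top Cx}\big)\le b_1,$$

where $c$ is the least number with $(c,\alpha c,\dots,\alpha^{r-1}c)\in U$. Minimizing $b_1$ over a polyhedron of portfolios is therefore a second-order cone program.

**Numerical Example.** Take two assets with $\mu=0$, $C=I$ and $m=(1/5,0)^\top$, so that the loss on the first asset is skewed to the right. On the line $x_1+x_2=1$, the gauge $N(x)=x_1/5+|x|$ is minimized at $x=(3/7,4/7)^\top$, where its gradient is $(4/5,4/5)^\top$. This portfolio is optimal for every horizon, every trend $\alpha>0$ and every level $p\in[p_0,1)$, with optimal value $b_1=4c/5$. In the symmetric model, $m=0$, the two assets receive equal weights.

## References

[1] W. van Ackooij and J. Malick, Eventual convexity of probability constraints with elliptical distributions, Mathematical Programming 175 (2019) 1–27.

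[2] J. Boman, A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case, Journal of Geometric Analysis 31 (2021) 2726–2741; II: The general case, Journal of Inverse and Ill-posed Problems 29 (2021) 351–367.

[3] M. L. Eaton, On the projections of isotropic distributions, Annals of Statistics 9 (1981) 391–400.

[4] S. Helgason, The Radon Transform, 2nd edition, Birkhäuser, Boston, 1999.

[5] R. Henrion, Structural properties of linear probabilistic constraints, Optimization 56 (2007) 425–440.

[6] R. Henrion and C. Strugarek, Convexity of chance constraints with independent random variables, Computational Optimization and Applications 41 (2008) 263–276.

[7] S. Kataoka, A stochastic programming model, Econometrica 31 (1963) 181–196.

[8] A. Koldobsky, Positive definite functions and multidimensional versions of random variables, arXiv:0903.1433, 2009.

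[9] Y. Laguel, W. van Ackooij, J. Malick and G. Matiussi Ramalho, On the convexity of level-sets of probability functions, Journal of Convex Analysis 29 (2022) 411–442.

[10] D. B. Madan, P. Carr and E. C. Chang, The variance gamma process and option pricing, European Finance Review 2 (1998) 79–105.

[11] S. Nagy, C. Schütt and E. M. Werner, Halfspace depth and floating body, Statistics Surveys 13 (2019) 52–118.

[12] R. Narasimhan, Several Complex Variables, University of Chicago Press, 1971.

[13] C. van de Panne and W. Popp, Minimum-cost cattle feed under probabilistic protein constraints, Management Science 9 (1963) 405–430.

[14] A. Prékopa, On logarithmic concave measures and functions, Acta Scientiarum Mathematicarum (Szeged) 34 (1973) 335–343.

[15] A. Prékopa, Programming under probabilistic constraints with a random technology matrix, Mathematische Operationsforschung und Statistik 5 (1974) 109–116.

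[16] A. Prékopa, K. Yoda and M. M. Subasi, Uniform quasi-concavity in probabilistic constrained stochastic programming, RUTCOR Research Report RRR 6-2010, 2010.

[17] C. Schütt and E. Werner, Homothetic floating bodies, Geometriae Dedicata 49 (1994) 335–348.

[18] N. Sibony and P.-M. Wong, Some results on global analytic sets, Séminaire Lelong–Skoda, Lecture Notes in Mathematics 822, Springer (1980) 221–237.

[19] H. Zhang and A. Lisser, Convexity of chance constraints for elliptical and skewed distributions with copula structures dependent on decision variables, arXiv:2503.24153, 2025.
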